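# The Minimax Regret of Private Reinforcement Learning for Every Policy Switching Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning (RL) in networked systems must protect user trajectories while redeploying its policy only rarely. Bai et al. obtained near-optimal regret under shuffle differential privacy with $O(H\log K)$ policy switches in $K$ episodes of length $H$. They asked whether the non-private order $\log\log K$ is attainable. We determine the minimax regret for every switching budget and every privacy level $\varepsilon\le1$, in the central, shuffle and local models, up to factors polynomial in the size of the MDP and $\log K$. One formula covers all three models, and one polynomial-time algorithm attains it.

The answer to the question changes at $\varepsilon\approx K^{-1/2}$. Polynomially above this level, $\log_2\log_2K+O(H)$ switches suffice. At this level privacy does not yet affect the optimal regret, but nearly $H\log K$ switches are necessary. The formula also separates the trust models at constant $\varepsilon$: for suitable horizons and switching budgets, shuffling gives regret $\widetilde O(\sqrt K)$ while local privacy forces $K^{1/2+\Omega(1)}$.

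**Index Terms:** Reinforcement learning, shuffle differential privacy, switching cost, minimax regret.

## I. Introduction

In many networked systems, a coordinator sends a policy to devices, the devices execute it, and the coordinator learns from their trajectories. The trajectories are sensitive, and every new deployment is expensive.

Bai, Talebi, Zhao, Cheng and Chen [1] connected these two concerns. A shuffler processes users in batches, and batching also limits policy switches. With $X$ states and $A$ actions, their algorithm SDP-PE has regret $\widetilde O(\sqrt{XAH^3K}+X^3AH^6/\varepsilon)$ and makes $O(H\log K)$ switches. Without privacy, doubly logarithmic dependence on $K$ is possible [2], and $O(H+\log\log K)$ switches suffice [3]. Whether privacy forces this gap is posed as an open problem in [1]. We address the full question behind it:

*What is the smallest regret of a private learner that may deploy only $B$ policies?*

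The answer depends on the smallest probability that $n$ users can reveal. This *resolution* is $1/n$ without privacy, $1/(\varepsilon n)$ with a curator or shuffler, and $1/(\varepsilon\sqrt n)$ under local privacy. A rarely entered region of the MDP is invisible until the resolution reaches its entrance probability. It must then be explored a few layers per deployment. Under strong privacy, this can happen anew at every probability scale.

Our contributions are as follows.

- **Minimax characterization.** An explicit quantity $\Phi_B$, built from the resolution, gives the minimax regret in all three models (Theorem 4). The lower bound allows randomized history-dependent policies, data-dependent switching times and arbitrarily many communication rounds.
- **Algorithm design.** A policy elimination algorithm attains $\Phi_B$ using linear programs, whereas SDP-PE enumerates policies (Theorem 5).
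- **Switching complexity.** We find, up to universal constants, the budget at which $\Phi_B$ reaches a given target (Theorem 6). This settles the question of [1] in both directions (Corollaries 7 and 8).
- **Separation of trust models.** Under a switching budget, shuffling can beat local privacy by a power of $K$ at $\varepsilon=1$ (Corollary 9).

**Table I.** Switches needed for regret within a polylogarithmic factor of the unrestricted optimum. Here $X,A,H,\log(1/\beta)$ are polylogarithmic in $K$ and satisfy the conditions of Theorem 4, and $c>0$ is fixed.

| Source | Privacy | Switches |
|---|---|---|
| [3] | none | $O(H+\log\log K)$ |
| [1] | shuffle | $O(H\log K)$ |
| This paper | shuffle or central, $\varepsilon\ge K^{-1/2+c}$ | $\Theta\big(\frac{H\log A}{\log K}+\log\log K\big)$ |
| This paper | shuffle or central, $K^{-1+c}\le\varepsilon\le K^{-1/2}$ | $\Theta\big((1+\frac{H\log A}{\log\log K})\frac{\log K}{\log\log K}\big)$ |
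| This paper | local, $\varepsilon\ge K^{-1/2+c}$ | $\Theta\big(\frac{H\log A}{\log\log K}+\log\log K\big)$ |

Section II states the problem and Section III gives the algorithm. Sections IV and V contain the regret and privacy guarantees. Sections VI–VIII discuss the results and earlier work. The remaining proofs are in the appendices.

## II. Preliminaries and Problem Formulation

### A. Episodic Reinforcement Learning

The MDP has $X$ states, $A\ge2$ actions, horizon $H$, binary rewards and initial state $x_1$. A random initial state can be modeled by one extra step.

A *triple* $z=(h,x,a)$ consists of a step, a state and an action. There are $Z=XAH$ triples. A visit to $z$ produces an outcome $y=(r,x')$ with unknown probability $P(y|z)$, and we call $(z,y)$ a *tuple*. Let $V_h^\star,Q^\star$ be the optimal value functions, let $V^\star=V_1^\star(x_1)$, and fix a deterministic optimal Markov policy $\pi^\star$.

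In episode $k\le K$, where $K\ge2$, a new user receives a policy $\pi_k$ and runs it with her own randomness. Policies may be randomized and may depend on the history within the episode. As in [1], a mixture counts as one policy. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K(V^\star-V^{\pi_k}).$$
A *deployment* is a maximal run of episodes with the same policy, so $B$ deployments mean $B-1$ switches. The notation $\widetilde O$ hides logarithms of $X,A,H,K$ and of the inverse failure and privacy parameters.

### B. Differential Privacy and Trust Models

Let $0<\varepsilon\le1$ and $0\le\beta\le\varepsilon$, with $\beta>0$ in the shuffle model.

**Definition 1 (Private learners).**

- *Central.* The learner sees the trajectories, and the sequence of deployed policies is $(\varepsilon,\beta)$-differentially private (DP) in the adaptive sense of [4]. That is, an adversary supplies each trajectory after seeing the policies so far. In one episode of its choice it supplies two candidates. Its views when the learner receives the first or the second candidate must be $(\varepsilon,\beta)$-indistinguishable.
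- *Shuffle.* Users are divided into consecutive rounds. The size, policies and encoder of a round may depend on the outputs of earlier rounds. The learner sees only the shuffled messages of each round. For every past, these must be $(\varepsilon,\beta)$-DP in the trajectories of that round.
- *Local.* The learner sees each trajectory only through an $\varepsilon$-DP channel, which may depend on earlier reports.

Every shuffle learner satisfies the central condition, because the challenged trajectory enters only one round. For $\beta=0$, the central condition is equivalent to ordinary DP on fixed input sequences [5].

### C. Problem Formulation: Private RL with a Switching Budget

Fix a trust model. Let $\mathcal R_B^\star$ be the smallest worst-case expected regret of a private learner that always uses at most $B$ deployments. The *resolution* of the model is
$$\nu(n)=\min\Big\{1,\frac1{\varepsilon n}\Big\}\ \ \text{(central, shuffle)},\qquad \nu(n)=\min\Big\{1,\frac1{\varepsilon\sqrt n}\Big\}\ \ \text{(local)}.$$

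**Definition 2 (Cost of a schedule).** A *schedule* is a sequence of reals $1\le L_1\le\dots\le L_B=K$. Put $\nu_0=1$ and $\nu_b=\nu(L_b)$. Let $p_b(h)$ be the $h$-th smallest entry, with multiplicity, of the list
$$\big(A^m\nu_i:\ 1\le i\le b,\ m=0,1,2,\dots\big).\tag{1}$$
Define
$$p_b=p_b(H),\qquad s_b=\min\Big\{\nu_{b-1},\sqrt{A^H\nu_{b-1}/L_b}\Big\},\qquad \Gamma_b=\max\{p_b,s_b\}.$$
With $\Delta_0=1$ and $\Delta_b=\min\{1,\max\{L_b^{-1/2},\Gamma_b\}\}$, set
$$\Phi_B=\min_{\text{schedules}}\ \max_{1\le b\le B}L_b\Delta_{b-1}.$$

The quantity $\Delta_b$ represents the error left after $b$ deployments. It has three sources:

- $L_b^{-1/2}$ is ordinary sampling error.
- $p_b$ is the probability of a region that has not been fully explored. Deployment $i$ can advance $m$ layers into a region of probability $q$ roughly when $qA^{-m}\ge\nu_i$, and these advances must add up to $H$.
- $s_b$ is sampling error deep inside a region first seen in deployment $b$.

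Since $s_{b+1}\le\nu_b\le p_b$, the sequence $\Delta_b$ is nonincreasing. Also, $\Phi_B$ is nonincreasing in $B$, and
$$\Phi_B\ge R_\infty:=\max\{\sqrt K,\ K\nu(K)\}.$$

## III. Algorithm Design

The algorithm takes any schedule as input. As in [1], it estimates the model from the latest batch only. It uses one policy per batch both to refine the explored part of the MDP and to extend it.

Let $\iota=\log(14X^2AHK/\delta)$, increased by $\log(1/\beta)$ in the shuffle model. For sufficiently large universal constants $C_0$ and then $C$, set
$$E=C_0H\iota,\quad \tau_b=200HE\nu_b,\quad \lambda_b=H\sqrt{Z\iota/L_b},\quad \Lambda=X^3A^2H^6\iota,\quad \xi_b=C(\lambda_b+\Lambda\Gamma_b).$$

### A. Model Estimation via Private Frequencies

Batch $b$ has $n=\lceil L_b\rceil$ users. For a triple or tuple $v$, let $\bar f(v)$ be the fraction of their trajectories that contain $v$.

**Assumption 3 (Private frequencies).** For each $v$, the Privatizer returns $\tilde f(v)\in[0,1]$ satisfying $|\tilde f(v)-\bar f(v)|\le E\nu_b$ with probability at least $1-2e^{-\iota}$.

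The set $\mathcal F_b$ of *frequent* tuples consists of those with $\tilde f(z,y)\ge\tau_b$ and $\tilde f(z)>0$. Set $\hat P(y|z)=\tilde f(z,y)/\tilde f(z)$ on $\mathcal F_b$, and $\hat P(y|z)=0$ elsewhere. The rows of $\hat P$ need not sum to one.

A randomized Markov policy $\pi$ has a flow $\hat d^\pi(z)$, obtained by computing visitation probabilities with $\hat P$ in place of $P$. The flows are exactly the nonnegative solutions of
$$\sum_a\hat d(1,x,a)=\mathbf 1\{x=x_1\},\qquad \sum_a\hat d(h+1,x',a)=\sum_{x,a,r}\hat d(h,x,a)\hat P(r,x'|h,x,a).$$
A policy is recovered from its flow by normalizing over actions.

### B. Policy Elimination

If $z$ has no frequent tuple, let $\mathrm{pen}_b(z)=0$. Otherwise let
$$\mathrm{pen}_b(z)=\min\Bigg\{1,\ \min\bigg\{H\sqrt{\frac{\iota}{n\tilde f(z)}},\ \frac{H^2\iota}{\lambda_bn\tilde f(z)}\bigg\}+\frac{10XH\tau_b}{\tilde f(z)}\Bigg\}.$$
The score and the active set are
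$$U_b(\pi)=\sum_z\hat d^\pi(z)\Big(\sum_{r,x'}r\,\hat P(r,x'|z)-\mathrm{pen}_b(z)\Big),\qquad \Pi_b=\{\pi:\ U_b(\pi)\ge\max U_b-\xi_b\}.$$
The score is linear in the flow, so the flows of $\Pi_b$ form a polytope.

### C. Exploration

**Algorithm 1 (Private elimination with uniform continuation).** Let $\mu_1$ choose all actions uniformly. For $b=1,\dots,B$, stopping after $K$ episodes in total:

1. Deploy $\mu_b$ to $\lceil L_b\rceil$ users and obtain $\tilde f$ from the Privatizer.
2. Compute $\mathcal F_b$, $\hat P$ and $\Pi_b$.
3. Using Lemma 15, find $\bar\pi_b\in\Pi_b$ such that $\sum_z\hat d^\pi(z)/\hat d^{\bar\pi_b}(z)\le2Z$ for all $\pi\in\Pi_b$. Here $0/0=0$.
4. Let $\mu_{b+1}$ follow $\bar\pi_b$ until the trajectory first uses a tuple outside $\mathcal F_b$, and choose actions uniformly from then on.

The score gives no reward to a trajectory after it leaves $\mathcal F_b$. It therefore already accounts for the cost of the uniform continuation.

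## IV. Performance Guarantee

Let $B_0=(H+1)(\lfloor\log_2K\rfloor+1)$ and $\bar B=\min\{B,B_0\}$.

**Theorem 4 (Minimax regret).** There are universal constants $c_1,C_1>0$ with the following property. In each of the three trust models, if $H\ge3$, $1\le B\le K$ and $X\ge C_1\min\{B,\log^2K\}\log(2B)$, then
$$\frac{c_1}{A^2\bar B^6}\,\Phi_B\ \le\ \mathcal R_B^\star\ \le\ \widetilde O\big(\bar BX^3A^2H^6\big)\,\Phi_B .$$
The upper bound holds for all $X$ and $H$. For learners whose switching times are fixed in advance, the lower bound needs only $X\ge C_1$.

In particular, $X\ge 2C_1\log^3K$ suffices for every budget. The upper bound comes from a finer statement.

**Theorem 5 (Guarantee of Algorithm 1).** Under Assumption 3, for every schedule, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)=O\bigg(HL_1+\sum_{b=2}^BL_b\min\Big\{H,\ \sqrt{\frac{XAH^3\iota}{L_{b-1}}}+\Lambda\Gamma_{b-1}\Big\}\bigg).$$
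Each update solves $O(Z\log Z)$ linear programs in $Z$ variables.

The next theorem solves the scheduling problem in Definition 2.

**Theorem 6 (Switching complexity).** Let $R=\rho R_\infty<K$ with $\rho\ge A$, and let $B^\star(R)=\min\{B:\Phi_B\le R\}$. In the central and shuffle models,
$$B^\star(R)=\Theta\bigg(\Big(1+\frac{H\log A}{\log(\varepsilon R)}\Big)\frac{\log(\varepsilon K)}{\log(\varepsilon R)}+\log\frac{\log(\varepsilon R)}{\log\rho}\bigg).$$
In the local model,
$$B^\star(R)=\Theta\bigg(1+\frac{H\log A}{\log\rho}+\log\frac{\log(\varepsilon\sqrt K)}{\log\rho}\bigg).$$
The implied constants are universal.

**Corollary 7 (When $\log\log K$ suffices).** In the central and shuffle models, for every $\max\{4,H^2\}\le\gamma\le K$, Algorithm 1 achieves regret
$$\widetilde O\big(\sqrt{XAH^3K}+X^3A^2H^7\gamma^2/\varepsilon\big)$$
with $\log_2\log_2K+O\big((1+H/\log_A\gamma)\log_\gamma K\big)$ switches. In particular, fix $c>0$, let $\varepsilon\ge K^{-1/2+c}$, and let $K$ exceed a suitable polynomial in $XAH$. Then the optimal regret $\widetilde O(\sqrt{XAH^3K})$ is attained with $\log_2\log_2K+O_c(1+H/\log_AK)$ switches.

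**Corollary 8 (When nearly $H\log K$ is necessary).** Let $\varepsilon=K^{-1/2}$, $H\ge3$, $AH=K^{o(1)}$ and $X=\lceil2C_1\log^3K\rceil$. A central or shuffle learner with worst-case expected regret at most $(XAH\log K)^{O(1)}(\sqrt K+1/\varepsilon)$ needs
$$\Omega\Big(\frac{H\log A\,\log K}{\log^2(AH\log K)}\Big)$$
switches.

**Corollary 9 (Shuffle versus local privacy).** Let $\varepsilon=1$, $\beta=K^{-2}$, $A=2$, $H=\lceil\log^2K\rceil$ and $X=\lceil2C_1\log^3K\rceil$. With unlimited switching, both models have minimax regret $\widetilde\Theta(\sqrt K)$. For some budget $B=O(\log K)$, the shuffle model still has regret $\widetilde O(\sqrt K)$, while the local model has regret $K^{1/2+\Omega(1)}$.

### A. Upper Bound: Tracking the Optimal Policy

Let $f_b(v)$ be the probability that a trajectory of $\mu_b$ contains $v$. Let $d_b^\pi(z)$ be the probability that $\pi$ reaches $z$ using only tuples of $\mathcal F_b$. For $z$ at step $h$, define
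$$u_z(r,x')=r+V^\star_{h+1}(x'),\qquad \zeta_b(z)=\sum_{y:(z,y)\in\mathcal F_b}(\hat P-P)(y|z)\,u_z(y),$$
and let $\mathrm{Var}(z)$ be the variance of $u_z$ under $P(\cdot|z)$.

**Lemma 10 (One batch).** With probability at least $1-\delta$, the following hold in every completed batch.

(a) If $z$ has a frequent tuple, then $\tilde f(z)\ge f_b(z)/2$. For every Markov policy, $\frac12d_b^\pi\le\hat d^\pi\le2d_b^\pi$.

(b) If $(z,y)\notin\mathcal F_b$, then $f_b(z,y)\le2\tau_b$.

(c) For all $z$, $|\zeta_b(z)|\le\lambda_b\mathrm{Var}(z)/H^2+\mathrm{pen}_b(z)$.

Let $e_b(h)$ be the probability that $\pi^\star$ uses a tuple outside $\mathcal F_b$ in its first $h$ steps. The next lemma is where the list (1) enters.

**Lemma 11 (Progress of exploration).** On the event of Lemma 10, suppose that $\pi^\star\in\Pi_i$ for all $i<b$. Then, with $\Lambda_0=O(X^3AH^4\iota)$,

(a) $e_b(h)\le\Lambda_0\,p_b(h)$ for $1\le h\le H$;

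(b) $\sum_zd_b^{\pi^\star}(z)\,\mathrm{pen}_b(z)=O(\lambda_b+\Lambda\Gamma_b)$.

### B. Lower Bound: Locks at Every Scale

The hard MDP contains several combination locks with different entrance probabilities. Each lock ends in a collection of noisy decisions. For each $b$, one lock is tuned so that the first $b$ deployments reveal almost nothing about its decisions. To prove this, we edit the few trajectories that go too deep into that lock, and show that a private learner cannot detect the edits. All locks are present at once, so adapting the switching times does not help.

## V. Privacy Guarantee

The Privatizer sums one indicator bit per user for every triple and tuple. Replacing a trajectory changes at most $4H$ of these bits.

- In the central model, it adds Laplace noise of scale $4H/\varepsilon$ to each sum.
- In the local model, each user adds this noise to each of her bits.
- In the shuffle model, it runs the protocol of Lemma 13 for each sum, with parameters $(\varepsilon/(4H),\beta/(4H))$ and with messages labeled by their sum.

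The results are divided by $n$ and clipped to $[0,1]$.

**Lemma 12.** In each model this Privatizer satisfies Assumption 3, and Algorithm 1 satisfies Definition 1.

*Proof.* Basic composition over the affected sums gives privacy within a batch. Each user belongs to one batch, and the policies are functions of earlier private outputs.

By Bernstein's inequality, with probability $1-2e^{-\iota}$ the noise in a sum is $O(H\iota/\varepsilon)$ in the central and shuffle models, and $O(H\iota\sqrt n/\varepsilon)$ in the local model. After clipping, the frequency error is also at most $1$. ∎

## VI. Discussion

**The price of a switching budget.** For $1/K\le\varepsilon\le K^{-1/2}$, put $\ell=\log(\varepsilon K)$. Inverting Theorem 6 shows that, up to the polynomial factors of Theorem 4, the central and shuffle minimax regret is
$$\frac1\varepsilon\exp\Theta\bigg(\min\Big\{\ell,\ \frac{\ell}{B}+\sqrt{\frac{\ell H\log A}{B}}\Big\}\bigg).$$
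The square-root term comes from exploring $H$ layers at each probability scale.

**The role of the shuffler.** At every switching budget, a shuffler used once per deployment matches a trusted curator who monitors every episode, up to polynomial factors.

**Limitations.** The polynomial factors in Theorem 4 are not optimized. The lower-order polynomial in Corollary 7 is larger than the one in [1]. The lower bound for data-dependent switching times needs polylogarithmically many states.

Our central model protects the deployed policies, as is appropriate when devices receive them. We do not claim the lower bound for the weaker form of joint DP that protects only the actions shown to other users. See [12] for the effect of visibility on private regret.

## VII. Related Work

**Private RL.** Regret under joint and local DP is studied in [8]–[11], without lower bounds on switching. Shuffle privacy was introduced for bandits in [6] and for policy elimination in RL in [1]. Low switching has served as a tool for privacy in linear MDPs [13]. Asi et al. [14] prove a lower bound for a family of low-switching private algorithms for adversarial experts, a problem without exploration. The power of interaction under local privacy is studied for other tasks in [19].

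**Batched RL.** The closest non-private result is due to Zhang et al. [3]. They show that $O(H+\log\log K)$ batches suffice for near-optimal regret and that $\Omega(H/\log_AK+\log\log K)$ are necessary. Horizon-dependent deployment lower bounds also appear in [16]. Comparing a learner with an extremal schedule is standard for batched bandits [15].

**Techniques taken from earlier work.** Removing infrequent tuples to obtain a multiplicatively accurate model comes from [2], [3]. The coverage criterion in step 3 is from [3], and forgetting is used in [1]. Exploring after leaving the known region goes back to $E^3$ [17]. Lemma 17 combines the contraction inequality of [7] with an adaptive version of the coupling method of [18]. The new elements are the formula $\Phi_B$, the layer accounting in Lemma 11, and the lower bound with locks at all scales.

## VIII. Conclusion and Future Work

The resolution of a trust model determines its minimax regret at every switching budget, up to polynomial factors. Under shuffle privacy, doubly logarithmic switching is possible at moderate privacy levels. An additive privacy cost at all privacy levels requires nearly $H\log K$ switches. It remains open to find the exact polynomial factors, and the trade-off for very small state spaces with data-dependent switching times.

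## Appendix A. Supporting Lemmas

**Lemma 13 (Binary summation [6]).** For $\varepsilon',\beta'\in(0,1)$ and any number of users, there is an $(\varepsilon',\beta')$-DP shuffle protocol for summing bits whose error is $W-\mathbb EW$. Here $W$ is binomial, independent of the data, and $\mathbb EW=O(\log(2/\beta')/\varepsilon'^2)$.

**Lemma 14 ([7, Theorem 1]).** If two distributions are at total variation distance $t$, their images under an $\varepsilon$-DP channel have KL divergence at most $4(e^\varepsilon-1)^2t^2$. For $\varepsilon\le1$, this is at most $12\varepsilon^2t^2$.

**Lemma 15 (Coverage; cf. [3, Lemma 1]).** For a nonempty bounded polytope $\mathcal D\subset\mathbb R_{\ge0}^Z$, $O(Z\log Z)$ linear programs find $d\in\mathcal D$ with $\sum_zd'(z)/d(z)\le2Z$ for all $d'\in\mathcal D$.

*Proof.* Discard the coordinates that vanish on $\mathcal D$, and let $F(d)=\sum_z\log d(z)$. Start from the average of the maximizers of the individual coordinates. There $F$ is within $Z\log Z$ of its maximum.

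If some $d'$ violates the condition, replace $d$ by $(1-\frac1{4Z})d+\frac1{4Z}d'$. Since $\prod(1+a_i)\ge1+\sum a_i$ for $a_i\ge0$, this increases $F$ by at least $Z\log(1-\frac1{4Z})+\log\frac32\ge\log\frac98$. ∎

**Lemma 16 (Total variance).** For every policy, $\mathbb E_\pi\sum_h\mathrm{Var}(z_h)\le2H^2$.

*Proof.* Along a trajectory write $V_h=V_h^\star(x_h)$ and $Q_h=Q^\star(z_h)$. Then $\mathrm{Var}(z_h)$ is the conditional mean of
$$(r_h+V_{h+1})^2-Q_h^2\le2Hr_h+(V_{h+1}^2-V_h^2)+2H(V_h-Q_h).$$
The expected sum of the right side is at most $2HV^\pi+2H(V^\star-V^\pi)\le2H^2$. ∎

An *environment* specifies the law of the $k$-th trajectory as a function of $\pi_1,\dots,\pi_k$.

**Lemma 17 (Indistinguishability).** For two environments, let $t_k$ and $D_k$ be the total variation distance and KL divergence between these laws. Suppose that one of the following conditions holds for all policy sequences:

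(i) $\sum_kD_k\le\eta$;

(ii) the learner is central or shuffle, and $\varepsilon\sum_kt_k\le\eta$;

(iii) the learner is local, and $\varepsilon^2\sum_kt_k^2\le\eta$.

Then the two laws of the policy sequence are within $3\sqrt\eta$ in total variation.

*Proof.* Cases (i) and (iii) follow from the chain rule and Pinsker's inequality, using Lemma 14 for (iii).

For (ii), draw a maximally coupled pair of trajectories in each episode, and call the episode a *conflict* if they differ. Hybrid $j$ gives the learner the second trajectory at the first $j$ conflicts, and the first trajectory at later conflicts. Hybrid $0$ is the first environment.

Hybrids $j$ and $j+1$ arise from an adversary in Definition 1 that challenges at conflict $j+1$. Their distance is therefore at most $1-e^{-\varepsilon}+\beta\le2\varepsilon$.

Hybrid $m$ agrees with the second environment until conflict $m+1$. By Markov's inequality, that conflict occurs with probability at most $\eta/(\varepsilon(m+1))$. Take $m=\lfloor\sqrt\eta/\varepsilon\rfloor$. ∎

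## Appendix B. Proof of Theoretical Results

### A. Proof of Lemma 10

Condition on the earlier batches and drop the index $b$. By Bernstein's inequality, each of the following bounds fails with probability at most $2e^{-\iota}$:
$$|\bar f(v)-f(v)|\le\sqrt{\frac{2f(v)\iota}{n}}+\frac\iota n\le\frac{f(v)}{16H}+\frac{9H\iota}{n},$$
$$\Big|\sum_y\big(\bar f(z,y)-\bar f(z)P(y|z)\big)u_z(y)\Big|\le\sqrt{\frac{2f(z)\mathrm{Var}(z)\iota}{n}}+\frac{H\iota}n.\tag{2}$$
Together with Assumption 3, these are at most $7XZ$ events per batch. They all hold in all batches with probability at least $1-\delta$. Since $1/n\le\nu_b$, both $\bar f(v)$ and $\tilde f(v)$ are then within $f(v)/(16H)+\tau/(20H)$ of $f(v)$.

*(a)* If $\tilde f(z,y)\ge\tau$, then $f(z)\ge f(z,y)\ge0.8\tau$. So $\bar f$ and $\tilde f$ have relative error at most $1/(8H)$ at both $z$ and $(z,y)$. In particular the tuple is frequent, and
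$$|\log(\hat P(y|z)/P(y|z))|\le1/(3H).$$
Multiplying along paths of length at most $H$ proves the claim about flows.

*(b)* By the preceding argument, an infrequent tuple has $\tilde f(z,y)<\tau$. Hence $f(z,y)\le2\tau$.

*(c)* If $z$ has no frequent tuple, then $\zeta(z)=0$. Otherwise $|\zeta(z)|\le H(e^{1/(3H)}-1)\le1$, and
$$\tilde f(z)\zeta(z)=\sum_{y:(z,y)\in\mathcal F}\big(\tilde f(z,y)-\tilde f(z)P(y|z)\big)u_z(y).$$
Replacing $\tilde f$ by $\bar f$ changes the sum by at most $(2X+1)HE\nu_b\le XH\tau$. Each of the at most $2X$ omitted outcomes has $\bar f(z,y)\le2\tau$ and $\bar f(z)P(y|z)\le2f(z,y)\le4\tau$. Including them changes the sum by at most $8XH\tau$. Thus (2) and $f(z)\le2\tilde f(z)$ give
$$|\zeta(z)|\le2\sqrt{\frac{\mathrm{Var}(z)\iota}{n\tilde f(z)}}+\frac{10XH\tau}{\tilde f(z)}.$$
The first term is at most $H\sqrt{\iota/(n\tilde f(z))}$, since $\mathrm{Var}(z)\le H^2/4$. By the AM–GM inequality it is also at most $\lambda\mathrm{Var}(z)/H^2+H^2\iota/(\lambda n\tilde f(z))$. ∎

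### B. Proof of Lemma 11

Let $\mathbb P^\star$ be the law of a trajectory of $\pi^\star$. Let $T_b$ be the first step at which it uses a tuple outside $\mathcal F_b$, with $T_b=\infty$ if there is none. Put $\mathcal F_0=\emptyset$ and $\bar\pi_0=\mu_1$.

**Coverage.** Let $\kappa(z)=d_{b-1}^{\pi^\star}(z)/d_{b-1}^{\bar\pi_{b-1}}(z)$. Step 3 and Lemma 10(a) give $\sum_z\kappa(z)\le8Z$. For $b=1$ this sum equals $A$, so the bound holds as well. For $z$ at step $t$ and $j<t$,
$$\mathbb P^\star(z\text{ visited},\ T_{b-1}\ge t)\le\kappa(z)f_b(z),\tag{3}$$
$$\mathbb P^\star(z\text{ visited},\ T_{b-1}=j)\le8ZA^{t-j}f_b(z).\tag{4}$$
Inequality (3) holds because $\mu_b$ follows $\bar\pi_{b-1}$ inside $\mathcal F_{b-1}$.

For (4), decompose according to the tuple used at step $j$. A first exit through that tuple is at most $8Z$ times as likely under $\pi^\star$ as under $\mu_b$. After the exit, $\mu_b$ matches the next $t-j$ actions of $\pi^\star$ with probability $A^{-(t-j)}$.

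**Proof of (a).** Let $h\ge0$, $m\ge1$ and $h+m\le H$. On the event $\{T_{b-1}>h,\ T_b\le h+m\}$, the trajectory uses some $(z,y)\notin\mathcal F_b$ at a step $t\le h+m$. By Lemma 10(b), the infrequent tuples of any one triple have total $f_b$-mass at most $4X\tau_b$. There are two cases.

- If $T_{b-1}\ge t$, inequality (3) bounds the total probability by $8Z\cdot4X\tau_b$.
- If $h<T_{b-1}<t$, there are at most $(m-1)X$ possible triples, because $\pi^\star$ is deterministic. Summing (4) over $j$, each contributes at most $16ZA^{m-1}\cdot4X\tau_b$.

Therefore
$$e_b(h+m)\le e_{b-1}(h)+64ZX^2mA^{m-1}\tau_b.\tag{5}$$
The same recursion holds for every earlier batch.

Now take the $h$ smallest entries of (1), breaking ties in favor of later batches. Let $m_i$ of them belong to batch $i$. The batches with $m_i\ge1$ form a final segment of $1,\dots,b$, and they satisfy $A^{m_i-1}\nu_i\le p_b(h)$. Apply (5) along this segment, starting from $e_i(0)=0$. Since $\sum_i m_i=h\le H$, this proves (a) with $\Lambda_0=12800\,ZX^2H^2E$.

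**Proof of (b).** Take the $H$ smallest entries of (1) as above, and put $m=m_b\ge1$ and $h=H-m$. Then $A^{m-1}\nu_b\le p_b$, and $p_{b-1}(h)\le p_b$ if $h\ge1$. By Lemma 10(a),
$$f_b(z)\,\mathrm{pen}_b(z)\le\min\Big\{H\sqrt{2\iota f_b(z)/L_b},\ \frac{2H^2\iota}{\lambda_bL_b}\Big\}+20XH\tau_b.\tag{6}$$
We bound the larger sum $\sum_z\mathbb P^\star(z\text{ visited})\,\mathrm{pen}_b(z)$. Split each visit at step $t$ according to $T=T_{b-1}$.

*Visits with $T\le h$.* Since $\mathrm{pen}_b\le1$, these contribute at most $He_{b-1}(h)\le H\Lambda_0p_b$.

*Visits with $T\ge t$.* By (3) and (6), these contribute at most $16\lambda_b+160ZXH\tau_b=O(\lambda_b+\Lambda p_b)$.

*Visits with $T=j$, where $h<j<t$.* There are at most $H^2X$ relevant pairs $(j,z)$. Each has probability at most $\min\{e_{b-1}(j),\,8ZA^{H-j}f_b(z)\}$, and hence at most the geometric mean of these two bounds. By (6), each contributes at most
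$$4H\sqrt{\iota ZA^{H-j}e_{b-1}(j)/L_b}+160ZXHA^{m-1}\tau_b.\tag{7}$$
The second terms sum to $O(X^3AH^6\iota\,p_b)$. For the first terms, we claim that
$$A^{H-j}e_{b-1}(j)/L_b\le A\Lambda_0\Gamma_b^2.$$

If $h\ge1$, then $p_{b-1}(j)\le A^{j-h}p_{b-1}(h)$, because the list (1) is closed under multiplication by $A$. The left side is thus at most $\Lambda_0A^m\nu_bp_b\le A\Lambda_0p_b^2$.

If $h=0$, use $e_{b-1}(j)\le\Lambda_0A^{j-1}\nu_{b-1}$, which also holds for $b=1$. In this case $A^{H-1}/L_b\le p_b$, so
$$A^{H-1}\nu_{b-1}/L_b\le\min\{p_b\nu_{b-1},\ A^H\nu_{b-1}/L_b\}\le\max\{p_bs_b,\ s_b^2\}\le\Gamma_b^2.$$

This proves the claim. The first terms in (7) therefore sum to $O(H^3X\sqrt{\iota ZA\Lambda_0}\,\Gamma_b)=O(\Lambda\Gamma_b)$. ∎

### C. Proof of Theorem 5

Work on the event of Lemma 10. We show by induction that $\pi^\star\in\Pi_b$ and $V^\star-V^{\mu_{b+1}}\le4\xi_b$. For $z=(h,x,a)$ define
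$$\mathrm{gap}(z)=V_h^\star(x)-\sum_{y:(z,y)\in\mathcal F_b}P(y|z)u_z(y)\ \ge0,\qquad G(\pi)=\sum_zd_b^\pi(z)\,\mathrm{gap}(z).$$
By telescoping, $V^\star-G(\pi)$ is the expected reward that $\pi$ collects before its first tuple outside $\mathcal F_b$. Hence
$$G(\pi^\star)\le He_b(H),\qquad V^\star-V^{\mu_{b+1}}\le G(\bar\pi_b).$$
The same telescoping with the flow equations of $\hat P$ gives
$$U_b(\pi)=V^\star+\sum_z\hat d^\pi(z)\big(\zeta_b(z)-\mathrm{gap}(z)-\mathrm{pen}_b(z)\big).$$
By Lemmas 10 and 16, every Markov policy satisfies
$$U_b(\pi)\le V^\star+4\lambda_b-G(\pi)/2.\tag{8}$$
For the optimal policy, the same lemmas and Lemma 11 give
$$U_b(\pi^\star)\ge V^\star-4\lambda_b-2He_b(H)-4\sum_zd_b^{\pi^\star}(z)\,\mathrm{pen}_b(z)\ \ge\ V^\star+4\lambda_b-\xi_b,$$
provided $C$ is large enough. Together with (8), this shows that $\pi^\star\in\Pi_b$.

Every $\pi\in\Pi_b$ has $U_b(\pi)\ge U_b(\pi^\star)-\xi_b$, so (8) gives $G(\pi)\le4\xi_b$. This completes the induction. Batch $b$ has at most $2L_b$ users, and summing over batches proves the regret bound. The computational claim is Lemma 15. ∎

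### D. Proof of Theorem 4

**Upper bound.** Use Theorem 5 and Lemma 12 with an optimal schedule and $\delta=1/(HK)$. This gives $\mathcal R_B^\star=O(B\Lambda)\Phi_B$.

We next prove $\mathcal R_B^\star=\Omega(\Phi_B/(A^2B^6))$. Step 5 replaces $B$ by $\bar B$ in both bounds.

**Step 1: a schedule that falls short.** Fix $1\le R<\Phi_B$ and define $L_b=\min\{K,R/\Delta_{b-1}\}$ recursively. By induction, $L_b$ is nondecreasing and $\Delta_b$ is nonincreasing. If $L_B=K$, this would be a schedule of cost at most $R$. Therefore
$$L_b=R/\Delta_{b-1}<K\qquad\text{for all }b\le B.$$

For $0\le b<B$, choose a pair $(q,g)$ with $qg=\Delta_b$. For $b=0$ take $(1,1)$. For $b\ge1$, at least one of the following cases applies, and we fix one.

1. If $\Delta_b\le L_b^{-1/2}$, take $(1,\Delta_b)$.
2. If $\Delta_b\le p_b$, take $(\Delta_b,1)$.
3. If $\Delta_b\le s_b$, take $(\nu_{b-1},\Delta_b/\nu_{b-1})$.

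Both coordinates lie in $[K^{-1/2},1]$. Round them down to powers of two. Then $qg\ge\Delta_b/4$, and there are $O(\min\{B,\log^2K\})$ distinct pairs.

**Step 2: the MDP.** Set
$$D=H-2,\qquad N=\lceil8\log(4B)\rceil,\qquad\eta=\frac1{48^2B^3},\qquad\alpha=\frac{\eta}{8A^2B^2}.$$
Build one *lock* for each distinct pair $(q,g)$. It has independent uniform parameters $\theta\in[A]^D$ and $\sigma\in\{1,2\}^N$.

- At step 1, every action leads into this lock with probability $\alpha q$. The probability not assigned to any lock leads to an absorbing sink.
- At step $j+1$, for $1\le j\le D$, action $\theta_j$ stays in the lock. Every other action leads to the sink.
- The last correct action leads to one of $N$ terminal states, chosen uniformly.
- At step $H$, action $a$ in terminal state $i$ gives a Bernoulli reward with mean $\frac12+\frac g4\mathbf 1\{a=\sigma_i\}$.

All other rewards are zero. States can be reused across steps, so the MDP needs $N$ states per lock and one further state.

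The *loss* of a policy in a lock is $\alpha q(\frac12+\frac g4)$ minus the expected reward that it collects there. The losses are nonnegative and sum to $V^\star-V^\pi$.

**Step 3: short deployments leave a lock unsolved.** Fix $0\le b<B$, consider its lock, and condition on the parameters of all other locks. Let $\mathcal E_b$ be the event that all of the following hold:

- each deployment $i\le b$ lasts at most $L_i$ episodes;
- a $(b+1)$-th deployment begins;
- its policy has loss below $\alpha qg/32$ in this lock.

We claim that
$$\mathbb P(\mathcal E_b)\le\frac1{2B}.\tag{9}$$

Stop the run when the $(b+1)$-th policy is announced, or when some deployment $i\le b$ is about to exceed $L_i$ episodes. Until then, modify the trajectories in each deployment by one of two operations.

- *Flattening* replaces the terminal rewards of this lock by fair coins.
- *Hiding at depth $d$* replaces every trajectory that enters this lock and plays $\theta_1,\dots,\theta_d$. The replacement is a fresh trajectory of the same policy whose first transition leads to the sink.

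The *size* of the operation in deployment $i$ is a function of its policy and of $(\theta,\sigma)$. For flattening, it is $L_i$ times the KL divergence of the original trajectory law from the modified one. For hiding, it is the replacement probability divided by $\nu_i$. It is zero if deployment $i$ is not reached.

Let $\mathbb Q$ be the law of the modified run. We choose the operations so that each size has $\mathbb Q$-expectation at most $\alpha A^2$. For $b=0$ no operation is needed.

*Case 1.* Flatten in every deployment. The divergence per episode is at most $\alpha g^2\le\alpha/L_b\le\alpha/L_i$.

*Case 2.* Let $m_i$ be the number of integers $m\ge0$ with $A^m\nu_i<q$. Then $qA^{-m_i}\le\nu_i$. Since $q\le p_b$, we also have $\sum_{i\le b}m_i\le H-1=D+1$. In deployment $i$, hide at depth
$$d_i=\min\{D,\ m_1+\dots+m_i\}.$$
With $d_0=0$, these depths satisfy $d_i-d_{i-1}\ge m_i-1$.

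Under $\mathbb Q$, the law of the history before deployment $i$ depends on $\theta$ only through $\theta_1,\dots,\theta_{d_{i-1}}$. Given those symbols and the $i$-th policy, the remaining symbols are uniform. The expected replacement probability is therefore at most $\alpha qA^{1-m_i}\le\alpha A\nu_i$.

*Case 3.* In deployments $i<b$, hide at depth $0$. The replacement probability is $\alpha q\le\alpha\nu_i$. The $b$-th policy is then independent of $\theta$. Flatten in deployment $b$. The expected divergence per episode is at most
$$\alpha qA^{-D}g^2\le\alpha A^{-D}s_b^2/\nu_{b-1}\le\alpha A^2/L_b.$$

Now let $\mathbb Q'$ be the law obtained by omitting every operation whose size exceeds $\eta$. The runs under $\mathbb Q$ and $\mathbb Q'$ agree until the first omission. By Markov's inequality,
$$\mathrm{TV}(\mathbb Q,\mathbb Q')\le B\alpha A^2/\eta=\frac1{8B}.$$

Fix $(\theta,\sigma)$. Deployment $i$ has at most $L_i$ modified episodes. So the retained hiding operations satisfy condition (ii) or (iii) of Lemma 17 with $B\eta$ in place of $\eta$, and the retained flattening operations satisfy condition (i) in the same way. Apply the lemma once for each kind of operation, and average over $(\theta,\sigma)$. The joint laws of the parameters and policies then satisfy
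$$\mathrm{TV}(\mathbb P,\mathbb Q')\le6\sqrt{B\eta}=\frac1{8B}.$$

It remains to bound $\mathbb Q(\mathcal E_b)$. In all cases, $\sigma$ is independent under $\mathbb Q$ of $\theta$ and the stopped run. Condition on these. At terminal state $i$, the $(b+1)$-th policy gives probability at most $\frac12$ to at least one of the actions $1,2$. So it gives probability at most $\frac12$ to $\sigma_i$ with chance at least $\frac12$, independently over $i$.

By Hoeffding's inequality, this happens for at least $N/4$ terminal states, except with probability $e^{-N/8}\le1/(4B)$. When it does, the loss is at least $\alpha q\cdot\frac g4\cdot\frac18$. Thus $\mathbb Q(\mathcal E_b)\le1/(4B)$, and (9) follows.

**Step 4: the regret.** With probability at least $\frac12$, none of the events $\mathcal E_b$ occurs. Some deployment lasts at least $K/B$ episodes, and all $L_j<K$. So there is a first deployment $j$ that lasts more than $L_j/B$ episodes.

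Since $\mathcal E_{j-1}$ fails, the policy of that deployment is at least $\alpha\Delta_{j-1}/128$ suboptimal. The regret is then at least $\alpha R/(128B)$. Averaging over the parameters and letting $R\uparrow\Phi_B$ gives
$$\mathcal R_B^\star=\Omega\big(\Phi_B/(A^2B^6)\big).$$

If the switching times are fixed, treat the intervals between them as the deployments. Then $j$ is deterministic, and only the lock for $b=j-1$ is needed. Taking $N=12$ gives $\mathbb P(\mathcal E_{j-1})\le e^{-3/2}+\frac14\le\frac12$ with a constant number of states.

**Step 5: budgets $B>B_0$.** Use each length $K2^{-j}$, for $j=\lfloor\log_2K\rfloor,\dots,0$, exactly $H+1$ times. After the batches of length $L$ we have $\Gamma_b\le\nu(L)$. Hence
$$R_\infty\le\Phi_B\le\Phi_{B_0}\le2R_\infty.$$
The upper bound for $B_0$ therefore gives the one for $B$.

For the lower bound, use a single decision. A uniformly chosen action $\sigma\in\{1,2\}$ has mean reward $\frac12+\frac g4$, where $g=R_\infty/(144K)$, and all other actions have mean $\frac12$. By Lemma 17 with $\eta=1/144$, the law of the policy sequence is within $\frac14$ of its law under fair rewards. So with probability at least $\frac14$, the average weight on $\sigma$ is at most $\frac12$. The expected regret is at least $Kg/32=\Omega(\Phi_B)$. ∎

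### E. Proof of Theorem 6

For $\gamma>1$, let
$$M(\gamma)=1+\Big\lceil\frac{H}{1+\lfloor\log_A\gamma\rfloor}\Big\rceil\le\min\{H+1,\ 2+H/\log_A\gamma\}.$$
A batch of length at least $L$ contributes at least $1+\lfloor\log_A\gamma\rfloor$ entries of size at most $\gamma\nu(L)$ to (1). Also $s_b\le\nu_{b-1}$. So after $M(\gamma)$ such batches,
$$\Gamma_b\le\gamma\nu(L).\tag{10}$$

**Central and shuffle models, upper bound.** For $1<\gamma\le K$, let $J=\max\{1,\lceil\log_\gamma(\varepsilon K)\rceil\}$. Use each length $\max\{1,K\gamma^{-j}\}$, for $j=J,\dots,1$, exactly $M(\gamma)$ times. Then use each of the lengths
$$K\gamma^{-1/2},\ K\gamma^{-1/4},\ \dots,\ K\gamma^{-2^{-I}},\ K$$
once. This schedule has $M(\gamma)J+I+1$ batches.

The first $M(\gamma)$ lengths are at most $1/\varepsilon$. By (10) and direct calculation, all later batches satisfy
$$L_b\Gamma_{b-1}\le\gamma^2/\varepsilon,\qquad L_b/\sqrt{L_{b-1}}\le\gamma^{2^{-I-1}}\sqrt K.\tag{11}$$
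Take $\gamma=\sqrt{\varepsilon R}$ and $I=\lceil\log_2(\log(\varepsilon R)/\log\rho)\rceil$. The cost is then at most $R$, and the number of batches is as claimed.

**Central and shuffle models, lower bound.** Put $w=\log(\varepsilon R)\ge\log A$ and $\ell=\log(\varepsilon K)>w$. A schedule of cost at most $R$ has $\nu_i\ge e^{-w}\Delta_{i-1}$ for all $i$.

Suppose that $\Delta_b<1$. Then at least $H$ entries of (1) are at most $\Delta_b$. Since $\nu_i\ge e^{-w}\Delta_b$, each batch supplies at most $2w/\log A$ of them. So at least
$$M'=\lceil H\log A/(2w)\rceil$$
batches supply one, and one of these has index $i\le b-M'+1$. It follows that $b\ge M'$ and
$$\Delta_{b-M'}\le\Delta_{i-1}\le e^w\nu_i\le e^w\Delta_b.$$
By induction, $\Delta_b\ge e^{-w\lfloor b/M'\rfloor}$ for all $b$. Since $\Delta_{B-1}\le R/K=e^{w-\ell}<1$,
$$B-1\ge M'\max\{1,\ \ell/w-1\}\ge M'\ell/(2w).$$
This gives the first term.

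The second term vanishes unless $R=\rho\sqrt K$. In that case, $L_1\le R$ and $L_b\le R\sqrt{L_{b-1}}$ give $K\le R^{2-2^{1-B}}$. Hence $2^B\ge\log R/\log\rho\ge w/\log\rho$.

**Local model, upper bound.** Now put $w=\log\rho$ and $\ell=\log(\varepsilon\sqrt K)>w$. Let $a_j=\frac23(\frac43)^jw$, and let $J\ge0$ be least with $2a_J\ge\ell$. For $j=J,\dots,0$, use the length $Ke^{-2a_j}$ exactly $M(e^{a_j/2})$ times, and finish with $K$. All lengths are at least $1$, since $2a_J\le\frac43\ell$.

The first length is at most $R_\infty$. By (10), after level $j$ we have $\Delta_b\le e^{3a_j/2}\nu(K)$. Since $2a_{j-1}=3a_j/2$, each batch of the next level costs at most $R_\infty$. The final batch costs at most $e^{3a_0/2}R_\infty=R$. The number of batches is at most
$$1+\sum_{j=0}^J\Big(2+\frac{2H\log A}{a_j}\Big)=O\Big(1+\log\frac\ell w+\frac{H\log A}{w}\Big).$$

**Local model, lower bound.** Since $R<K$, we need $B\ge2$. One of the first $B-1$ batches supplies at least $H/(B-1)$ of the $H$ smallest entries of (1). Thus
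$$\Phi_B\ge\min\{K,\ A^{H/(B-1)-1}R_\infty\}.\tag{12}$$
Cost at most $R$ therefore requires $B-1\ge H\log A/(2w)$.

Moreover, $\Delta_{b-1}\ge\nu_{b-1}$ gives $\nu_b^{-2}\le e^{\ell+w}\nu_{b-1}^{-1}$. Iterating from $\nu_0=1$ yields $2\ell\le(\ell+w)(2-2^{1-B})$, so $2^B\ge\ell/w$. ∎

### F. Proof of Corollaries 7–9

For Corollary 7, use the schedule of (11) with $I=\lceil\log_2\log_2\gamma\rceil$. The first $M(\gamma)$ batches incur regret $O(H^2/\varepsilon)$. Over the remaining batches,
$$\sum_b\frac{L_b}{\sqrt{L_{b-1}}}\le\sqrt K\sum_{j\ge1}\big(\gamma^{(1-j)/2}+H\gamma^{-j/2}\big)+(I+2)\sqrt K=\widetilde O(\sqrt K).$$
There are $\widetilde O(H)$ batches, so Theorem 5 and (11) give the regret bound. For the final statement, take $\gamma=K^{c/4}$.

For Corollary 8, Theorem 4 turns the assumed regret bound into $\Phi_B\le\rho\sqrt K$ with $A\le\rho=(AH\log K)^{O(1)}$. Apply Theorem 6 with $\varepsilon R=\rho$ and $\varepsilon K=\sqrt K$.

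For Corollary 9, all the polynomial factors in Theorem 4 are polylogarithmic in $K$. The unrestricted rates follow from Step 5 of its proof. Theorem 6 with $\rho=2$ gives a budget $B=O(\log K)$ with $\Phi_B\le2\sqrt K$ in the shuffle model. For this budget $H/(B-1)=\Omega(\log K)$, so (12) gives $\Phi_B\ge K^{1/2+\Omega(1)}$ in the local model. ∎
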